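# Unavoidable Local Minima in Exact Relaxations for Densest $k$-Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

The Densest $k$-Subgraph (D$k$S) problem asks for $k$ vertices of an $n$-vertex graph that span as many edges as possible. Several scalable methods replace it by a penalized non-convex problem with the same global optima, and then search for a local optimum. We determine how good these local optima can be made by changing the relaxation set and the penalty. We allow extra variables, semidefinite constraints, and any error bound penalty that is smooth near the integral points. For $k=\lfloor\sqrt n\rfloor$, every such exact relaxation of polynomial size has $e^{\Omega(k)}$ strict local minima that are worse than the optimum by a factor of $\Omega(n^{1/4}/\log^2 n)$. This holds on a simple family of unweighted graphs, for every penalty parameter at least $1+1/n$ times the exactness threshold, and without any complexity assumption. The factor remains $n^{1/4-\delta-o(1)}$ at size $\exp(n^\delta)$. We also construct an exact relaxation of size $O(n^2)$ whose local minima all have objective value within a factor $O(n^{1/4})$ of the optimum. Hence, the exponent $1/4$ is sharp.

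## Introduction

Finding a dense subgraph of prescribed size is a basic task in graph mining. The best polynomial-time guarantee for D$k$S in the literature is a ratio of $O(n^{1/4+\epsilon})$ (Bhaskara et al. 2010). On large graphs, a successful alternative is exact penalization. One enlarges the feasible set, adds a penalty that preserves the global optima, and runs a first-order method.

Liu et al. (2026) treat the relaxation set and the penalty as two design choices, linked by an error bound. Since algorithms stop at local optima, they also seek guarantees on these. For their hypercube relaxation, they prove that the local optima coincide with those of D$k$S. However, every point of a finite feasible set is locally optimal. Their result thus guarantees that a local minimum is feasible, but not that it is dense.

This leaves the main design question open: *can some other relaxation set and penalty make every local minimum good?* Improving directions can be created by adding variables, so counterexamples for particular formulations do not settle the question. We answer it for the whole design space.

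**Contributions:** We establish three results.

- For $k=n^\alpha$ with $\alpha\le 1/2$, every exact error bound relaxation of size $N$ has exponentially many strict local minima that lose a factor $\Omega\big(n^{\alpha(1-\alpha)}/(\log n\log(nN))\big)$ (Theorem 1). The distribution of the bad graphs depends on the relaxation only through $N$. Without an error bound, the same points are second-order stationary.

- The proof rests on a geometric statement (Proposition 1). Suppose that a down-closed convex set has a small semidefinite description and contains most sparse random graphs. Then it contains most planted dense subgraphs, up to scaling by a factor very close to one.

- We construct an exact relaxation that matches the lower bound at $k=\Theta(\sqrt n)$, up to a factor $O(\log^2 n)$ (Proposition 2).

**Notation:** A graph is identified with its edge set, its edge indicator vector, and its adjacency matrix. The indicator vector of a vertex set $S$ is $\mathbf 1_S$. We write $\langle A,M\rangle=\sum_{i,j}A_{ij}M_{ij}$, and $\mathbb S^r_+$ for the cone of $r\times r$ positive semidefinite (PSD) matrices. For a finite set $E$, the distribution $\mu_p$ selects each element independently with probability $p$.

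## Related Work

Exact penalties for D$k$S over the convex hull of the feasible set were developed by Liu et al. (2024) and by Lu, Sidiropoulos, and Konar (2025). Lu, Sidiropoulos, and Konar (2026) classify the stationary points of that formulation into integral local optima and strict saddles. Gamarnik and Zadik (2024) study barriers in the discrete landscape of planted clique. Each of these works concerns one formulation. Levin, Kileel, and Boumal (2022) study general smooth parametrizations and characterize when they create spurious critical points. A discrete ancestor of our question is the theorem that exact local search for the traveling salesman problem needs exponentially large neighborhoods (Savage, Weiner, and Bagchi 1976).

The log-density ratio $n^{\alpha(1-\alpha)}$ is known to bound from below, up to small losses, the integrality gaps of the Sherali–Adams hierarchy (Bhaskara et al. 2012; Chlamtáč and Manurangsi 2018). For $\alpha\le1/2$, the same is known for sum-of-squares (Jones et al. 2023). These results concern specific convex programs.

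Our tools come from the theory of extended formulations (Yannakakis 1991; Gouveia, Parrilo, and Thomas 2013; Lee, Raghavendra, and Steurer 2015). Exponential lower bounds for semidefinite formulations were recently obtained by OpenAI (2026), Kothari and Lin (2026), and Pelleriti and Pokutta (2026). The variance recursion in Part A is due to Kothari and Lin, who work on the uniform cube. Testing a factorization against a truncated planted density follows Barak et al. (2016) and Brown-Cohen and Raghavendra (2020), and is close to the test of Pelleriti and Pokutta. Discarding small dense subgraphs in such a calculation follows Dhawan, Mao, and Wein (2025).

An integrality gap would only give some weighted instance with one bad stationary point. To reach prescribed unweighted graphs, we run the recursion on a sparse product space with noise that only *adds* edges. This one-sided operator appears in Ahlberg et al. (2014) and Lifshitz (2020). It never damages the planted subgraph, which is why our result holds so close to the exactness threshold.

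## Background and Preliminaries

For a graph $A$ on $n$ vertices, the D$k$S optimum is
$$\mathrm{OPT}(A)=\max_{|S|=k}\ \mathbf 1_S^\top A\mathbf 1_S .$$

**Definition 1 (Lift).** *A set has a lift of size $N$ if it equals $\pi(\mathbb S^N_+\cap\mathcal L)$ for an affine map $\pi$ and an affine subspace $\mathcal L$.*

Such a set is convex. A polytope with $N$ facets has a lift of size $N$.

**Definition 2 (Exact Relaxation).** *Consider a problem*
$$\min_{y\in\mathcal X}\ F_{A,\lambda}(y):=-\langle A,M(y)\rangle+\lambda h(y), \tag{1}$$
*together with a point $y_S\in\mathcal X$ for each $k$-set $S$. The objects $\mathcal X,M,h,y_S$ may depend on $n$ and $k$, but not on $A$. We call (1) an exact relaxation of size $N$ if the following hold.*

**(R1)** *$M(y_S)=\mathbf 1_S\mathbf 1_S^\top$ and $h(y_S)=0$. The matrix $M(y)$ is entrywise non-negative on $\mathcal X$.*

**(R2)** *$\mathcal X\subseteq\mathbb R^N$ has a lift of size $N$. Near each $y_S$, the maps $M$ and $h$ agree on $\mathcal X$ with $C^2$ maps.*

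**(R3)** *$\min_{\mathcal X}F_{A,1}=-\mathrm{OPT}(A)$ for every unweighted graph $A$.*

The choice $\lambda=1$ in (R3) is a normalization, since any exact penalty parameter can be absorbed into $h$. We do not assume that $M$ or $h$ can be computed efficiently. Derivatives at $y_S$ always refer to the $C^2$ maps in (R2).

The relaxation of Liu et al. (2026) has $\mathcal X=[0,1]^n$, $M(x)=xx^\top$, and $h=2n^{3/2}\psi$, where
$$\psi(x)=k+\mathbf 1^\top x-2\sum_{i\le k}x_{[i]} \tag{2}$$
and $x_{[i]}$ is the $i$th largest entry. Their Proposition 1 gives (R3), because $\|A\|_2<n$. Near $\mathbf 1_S$, the function $\psi$ equals $\|x-\mathbf 1_S\|_1$, which is affine on the cube. The convex hull formulations with penalty $k-\|x\|^2$ also satisfy Definition 2.

Our lower bound is local, so (R2) is only needed after a $C^2$ change of coordinates near each $y_S$. It therefore also covers smooth manifolds, and smooth non-convex constraints with linearly independent active gradients.

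Let $\mathcal T_S$ be the subspace of directions $u$ such that $y_S\pm\delta u\in\mathcal X$ for some $\delta>0$.

**Definition 3 (Stationarity and Error Bound).** *The point $y_S$ is second-order stationary for $F$ if*
$$\nabla F(y_S)^\top(z-y_S)\ge0\quad\forall z\in\mathcal X,\qquad u^\top\nabla^2F(y_S)\,u\ge0\quad\forall u\in\mathcal T_S. \tag{3}$$
*The penalty has a local error bound if, for each $S$, there is $c>0$ such that all small $u$ with $y_S+u\in\mathcal X$ satisfy*
$$h(y_S+u)\ge c\big(\mathrm{dist}(u,\mathcal T_S)+\|u\|^2\big). \tag{4}$$

Every local minimizer satisfies (3). Every error bound function in the sense of Liu et al. (2026) satisfies (4), as it is at least $\|u\|$ near $y_S$. Condition (4) also allows quadratic growth along $\mathcal T_S$.

We need two known results.

**Lemma 1 (Gouveia, Parrilo, and Thomas 2013).** *Let $\mathcal K\neq\emptyset$ have a lift of size $N$. Then the set of affine functions that are non-negative on $\mathcal K$ has a lift of size $N+1$. Moreover, one can assign matrices $\Phi(X),\Psi_g\in\mathbb S^{N+1}_+$ to the points $X\in\mathcal K$ and to these functions $g$, so that $g(X)=\mathrm{tr}(\Phi(X)\Psi_g)$.*

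Both claims are forms of semidefinite duality. After passing to a face of the cone, we may assume that $\mathcal L$ contains a positive definite matrix. Then $g\ge0$ on $\mathcal K$ if and only if $g(\pi(Y))=\mathrm{tr}(ZY)+\beta$ on $\mathcal L$, for some $Z\succeq0$ and $\beta\ge0$.

For the second result, put $\chi^p_J(G)=\prod_{e\in J}(G_e-p)/\sqrt{p(1-p)}$ for $J\subseteq E$. These functions form an orthonormal basis of $L^2(\mu_p)$. Let $\hat f(J)$ be the coefficients of $f$, and let $f^{\le L}$ be the part of its expansion with $|J|\le L$.

**Lemma 2 (Bourgain 1980; Theorem 10.39 in O'Donnell 2014).** *There is an absolute constant $C_6\ge1$ such that $\|f^{\le L}\|_{L^6(\mu_p)}\le C_6^L\|f\|_{L^6(\mu_p)}$ for all $E$, $p$, $L$, and real-valued $f$.*

## Main Results

**The Instances:** Let $\ln^2n\le k\le\sqrt n$, and set
$$\alpha=\frac{\ln k}{\ln n},\qquad \tau=\lceil4\ln n\rceil,\qquad t=8\tau+1 .$$
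Write $k=at+b$ with $0\le b<t$. Split the vertices into $V_1$ and $V_2$, with $|V_2|=\lceil n/2\rceil$. Our graphs have three parts.

- The graph $D$ on $V_1$ consists of one *special* clique of order $t+b$ and as many further disjoint cliques of order $t$ as fit. A *decoy* is a $k$-set formed by the special clique and $a-1$ of the others.

- The background $B$ is any *thin* graph on $V_2$. This means that every set $U$ of at most $k$ vertices spans at most $\tau|U|$ edges. Examples are the empty graph and a typical random graph of density $1/k$.

- The planted graph $H$ is obtained by choosing a uniformly random $k$-subset of $V_2$ and joining each of its pairs independently with probability $q$.

**Theorem 1.** *There are absolute constants $C_0$ and $C$ such that the following holds for all large $n$ and all $\ln^2n\le k\le\sqrt n$. Fix an exact relaxation of size $N$ and a thin graph $B$. Let*
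$$L=\lceil4\log_2(nN)\rceil,\qquad q=\frac{k^{-\alpha}}{C_0L},\qquad A=D\cup B\cup H .$$
*With probability at least $1-C/\ln^2n$, at least $e^{k/C}$ decoys $S$ have all of the following properties.*

*(a) The set $S$ is far from optimal:*
$$\mathrm{OPT}(A)\ \ge\ \frac{n^{\alpha(1-\alpha)}}{C\ln n\,\ln(nN)}\ \mathbf 1_S^\top A\mathbf 1_S .$$

*(b) For every $\lambda\ge1+1/n$, the point $y_S$ is second-order stationary for $F_{A,\lambda}$.*

*(c) If the penalty has a local error bound, then $y_S$ is a strict local minimizer of $F_{A,\lambda}$ for every $\lambda\ge1+1/n$.*

The proof is in Part C. When $B$ is empty, the dense subgraph can be read off by inspection. The traps are thus caused by the formulation, and occur even on easy instances. Some limit on $N$ is necessary: a linear program over the simplex with $\binom nk$ vertices is exact and has no bad stationary point.

The proof uses (R3) only on the empty graph and on certain graphs with optimum $O(k\log n)$. Hence, when $\lambda$ is annealed, the traps are present once it exceeds the exactness threshold of those graphs by the factor $1+1/n$.

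**The Stationarity Region:** The first step is to fix the point and vary the graph. Let $\mathcal C_S$ be the set of real symmetric matrices $A$ with zero diagonal for which $y_S$ is second-order stationary for $F_{A,1}$. Although the relaxation is non-convex, this set is convex and has a small description.

**Lemma 3.** *For an exact relaxation of size $N$, the following hold.*

*(i) $\mathcal C_S$ is convex and contains every graph in which $S$ is optimal.*

*(ii) Decreasing the weight of a pair not contained in $S$ preserves membership in $\mathcal C_S$.*

*(iii) For every affine map $\mathcal A$, the set $\{X\in[0,1]^E:\mathcal A(X)\in\mathcal C_S\}$ has a lift of size $2|E|+2N+1$.*

*(iv) If $A/\lambda_0\in\mathcal C_S$ and $\lambda>\lambda_0>0$, then $y_S$ is second-order stationary for $F_{A,\lambda}$. Under (4), it is a strict local minimizer.*

*Proof of Lemma 3:* The functions satisfying (3) form a convex cone, and $F_{A,1}$ is affine in $A$. If $S$ is optimal in $A$, then $y_S$ is a global minimizer by (R1) and (R3). This proves (i).

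If $\{i,j\}\not\subseteq S$, then $y_S$ minimizes $M_{ij}+M_{ji}$ by (R1). Decreasing the weight of this pair adds a positive multiple of that function to the objective. This proves (ii).

For (iii), the box takes $2|E|$ diagonal entries. The first condition in (3) takes a block of order $N+1$, by Lemma 1. The second is a linear matrix inequality of order $\dim\mathcal T_S\le N$. The gradient and Hessian are affine in $X$, so the blocks are linked by linear equations.

For (iv), put $F=F_{A/\lambda_0,1}$, so that $F_{A,\lambda}=\lambda_0F+(\lambda-\lambda_0)h$. Applying (i) to the empty graph shows that $h$ satisfies (3). Hence so does $F_{A,\lambda}$. For a small feasible step $u$, decompose $u$ along $\mathcal T_S$ and its orthogonal complement. Taylor's theorem and (3) give
$$F(y_S+u)-F(y_S)\ \ge\ -O\big(\|u\|\,\mathrm{dist}(u,\mathcal T_S)\big)-o(\|u\|^2).$$
By (4), the term $(\lambda-\lambda_0)h(y_S+u)$ dominates this loss for all small $u\ne0$. ∎

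**An Absorption Principle:** A decoy remains optimal when a sparse random graph is added on $V_2$. By Lemma 3, these perturbations all lie in one convex set with a small lift. The next result shows that such a set must also contain much denser perturbations. Call $\mathcal K\subseteq[0,1]^E$ *down-closed* if $X\in\mathcal K$ and $0\le X'\le X$ imply $X'\in\mathcal K$.

**Proposition 1.** *There is an absolute constant $\kappa$ with the following property. Let $\mathcal K\subseteq[0,1]^E$ be non-empty and down-closed, with a lift of size $r-1$. Let $0<p<1$ and $\eta=\Pr_{G\sim\mu_p}[G\notin\mathcal K]$. For an integer $L\ge1$ and a non-negative measure $\nu$ on subsets $H\subseteq E$, define*
$$\Lambda^2=\sum_{J\subseteq E,\ |J|\le2L}\nu\{H:H\supseteq J\}^2\,\Big(\frac{\kappa L}{p}\Big)^{|J|}.$$
*Then, for every $0<\epsilon<1$,*
$$\nu\{H:(1-\epsilon)H\notin\mathcal K\}\ \le\ \frac{\Lambda}{\epsilon}\Big(8r^34^{-L}+\sqrt{|E|\,\eta}\Big).$$

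The proof occupies Parts A and B.

**A Matching Relaxation:** Extra variables do help, and Theorem 1 identifies the limit of this help.

**Proposition 2.** *Let $2\le k\le n/2$. There is an exact relaxation of size $O(n^2)$, with a local error bound, that has the following property. For every graph $A$ with at least one edge and every $\lambda\in[1,2]$, every local minimizer $y$ satisfies*
$$-F_{A,\lambda}(y)\ \ge\ \frac{\mathrm{OPT}(A)}{24\sqrt{k+n/k}} .$$

The proof is in Part D. The bound concerns the relaxed objective, and at a point $y_S$ it is a bound on $\mathbf 1_S^\top A\mathbf 1_S$. For $k=\lfloor\sqrt n\rfloor$, the best worst-case ratio between the optimum and a local minimum, over polynomial-size exact error bound relaxations with $\lambda\ge1+1/n$, is therefore between $\Omega(n^{1/4}/\log^2n)$ and $O(n^{1/4})$.

## Conclusion

We showed that exactness itself forces bad local minima on error bound relaxations of D$k$S of moderate size. At $k=\Theta(\sqrt n)$, we determined the unavoidable loss up to logarithmic factors. The theorem does not say which local minimum a given algorithm reaches. It also does not cover feasible sets that depend on the graph, or objectives that are not affine in $A$. Worst-case guarantees beyond this barrier must therefore use such features, the initialization, or the inexact phase of annealing. Whether a relaxation matches Theorem 1 for every $\alpha<1/2$ remains open.

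## References

Ahlberg, D.; Broman, E.; Griffiths, S.; and Morris, R. 2014. Noise sensitivity in continuum percolation. *Israel J. Math.*

Barak, B.; Hopkins, S.; Kelner, J.; Kothari, P.; Moitra, A.; and Potechin, A. 2016. A nearly tight sum-of-squares lower bound for the planted clique problem. *FOCS*.

Bhaskara, A.; Charikar, M.; Chlamtáč, E.; Feige, U.; and Vijayaraghavan, A. 2010. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*.

Bhaskara, A.; Charikar, M.; Guruswami, V.; Vijayaraghavan, A.; and Zhou, Y. 2012. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. *SODA*.

Bourgain, J. 1980. Walsh subspaces of $L^p$-product spaces. *Séminaire d'Analyse Fonctionnelle*.

Briët, J.; Dadush, D.; and Pokutta, S. 2015. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*

Brown-Cohen, J.; and Raghavendra, P. 2020. Extended formulation lower bounds for refuting random CSPs. *SODA*.

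Chlamtáč, E.; and Manurangsi, P. 2018. Sherali–Adams integrality gaps matching the log-density threshold. arXiv:1804.07842.

Dhawan, A.; Mao, C.; and Wein, A. S. 2025. Detection of dense subhypergraphs by low-degree polynomials. *Random Struct. Algorithms*.

Feige, U.; Kortsarz, G.; and Peleg, D. 2001. The dense $k$-subgraph problem. *Algorithmica*.

Feige, U.; and Seltser, M. 1997. On the densest $k$-subgraph problem. Technical report, Weizmann Institute.

Gamarnik, D.; and Zadik, I. 2024. The landscape of the planted clique problem: dense subgraphs and the overlap gap property. *Ann. Appl. Probab.*

Gouveia, J.; Parrilo, P. A.; and Thomas, R. R. 2013. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*

Jones, C.; Potechin, A.; Rajendran, G.; and Xu, J. 2023. Sum-of-squares lower bounds for densest $k$-subgraph. arXiv:2303.17506.

Kothari, P. K.; and Lin, A. D. 2026. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

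Lee, J. R.; Raghavendra, P.; and Steurer, D. 2015. Lower bounds on the size of semidefinite programming relaxations. *STOC*.

Levin, E.; Kileel, J.; and Boumal, N. 2022. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.

Lifshitz, N. 2020. Hypergraph removal lemmas via robust sharp threshold theorems. *Discrete Analysis*.

Liu, J.; Liu, Y.; Ma, W.-K.; Shao, M.; and So, A. M.-C. 2024. Extreme point pursuit, Parts I and II. *IEEE Trans. Signal Process.*

Liu, Y.; Liu, J.; Ma, W.-K.; and Konar, A. 2026. A scalable and exact relaxation for densest $k$-subgraph via error bounds. *AAAI*. arXiv:2511.11451.

Lu, Q.; Sidiropoulos, N. D.; and Konar, A. 2025. Densest $k$-subgraph mining via a provably tight relaxation. *AAAI*.

Lu, Q.; Sidiropoulos, N. D.; and Konar, A. 2026. On densest $k$-subgraph mining and diagonal loading: optimization landscape and finite-step exact convergence analysis. arXiv:2410.07388.

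O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

OpenAI. 2026. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math.

Pelleriti, N.; and Pokutta, S. 2026. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Savage, S. L.; Weiner, P.; and Bagchi, A. 1976. Neighborhood search algorithms for guaranteeing optimal traveling salesman tours must be inefficient. *J. Comput. Syst. Sci.*

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*

## A: Low-Degree Approximation after Adding Random Edges

For $0<p'\le p<1$, define
$$(\mathsf P_{p,p'}f)(G)=\mathbb E_Z\,f(G\cup Z),\qquad Z\sim\mu_{(p-p')/(1-p')} .$$
If $G\sim\mu_{p'}$, then $G\cup Z\sim\mu_p$. Hence $\mathsf P_{p,p'}$ is a contraction from $L^2(\mu_p)$ to $L^2(\mu_{p'})$. We also have $\mathsf P_{p',p''}\mathsf P_{p,p'}=\mathsf P_{p,p''}$.

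For a matrix-valued function $f$ and $\theta\ge1$, put
$$\|f\|_{p,\theta}^2=\sum_J\theta^{|J|}\|\hat f(J)\|_{\rm F}^2,$$
with coefficients taken in the basis $\chi^p_J$. Thus $\|f\|_{p,1}^2=\mathbb E_{\mu_p}\|f\|_{\rm F}^2$. We claim that
$$\|\mathsf P_{p,p'}f\|_{p',\,p/p'}\le\|f\|_{p,1}, \tag{5}$$
$$\mathbb E_Z\|f(\cdot\cup Z)\|^2_{p',\theta}=\|f\|^2_{p,\,1+(\theta-1)p'/p}. \tag{6}$$

To see this, consider one coordinate. We have $\chi^p(g\vee z)=\xi(z)+\zeta(z)\chi^{p'}(g)$, where
$$\zeta(z)=(1-z)\sqrt{\frac{p'(1-p')}{p(1-p)}} .$$
Direct calculation gives $\mathbb E\zeta^2=p'/p$. Since $\chi^p$ has mean zero and variance one, $\mathbb E\xi=0$ and $\mathbb E\xi^2=1-p'/p$. Therefore $\mathsf P_{p,p'}\chi_J^p=(\mathbb E\zeta)^{|J|}\chi_J^{p'}$, and (5) follows from $(\mathbb E\zeta)^2\le p'/p$. The quadratic form on the left of (6) is a tensor product over the coordinates. In the basis $(1,\chi^p)$, each factor is $\mathrm{diag}(1,\ \mathbb E\xi^2+\theta\,\mathbb E\zeta^2)$. This proves (6).

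Fix the constants $\theta=256\,C_6^6$ and $\kappa=e\theta$.

**Lemma 4.** *Let $\Phi:\{0,1\}^E\to\mathbb S_+^r$ satisfy $\Phi\preceq I$. Let $L\ge1$ be an integer and $p'=p/(\kappa L)$. There is a matrix-valued polynomial $Q$ of degree at most $2L$, which is PSD at every point of $\{0,1\}^E$, such that*
$$\|\mathsf P_{p,p'}\Phi-Q\|_{p',1}\le8r^24^{-L}.$$

*Proof of Lemma 4:* Let $p_j=p(1+1/L)^{-j}$ for $0\le j\le L$, so that $p_j\ge p/e$. Starting from $R_0=\Phi$, define
$$W_j=\mathsf P_{p_{j-1},p_j}\big(R_{j-1}^{1/2}\big),\qquad R_j=\mathsf P_{p_{j-1},p_j}R_{j-1}-W_j^2 .$$
A random matrix $V$ with $0\preceq V\preceq cI$ satisfies
$$0\preceq\mathbb EV^2-(\mathbb EV)^2\preceq\mathbb E\big(V-\tfrac c2I\big)^2\preceq\tfrac{c^2}4I .$$
By induction, $0\preceq R_j\preceq4^{-j}I$ and $0\preceq W_j\preceq2^{1-j}I$ at every point. Telescoping gives
$$\mathsf P_{p,p'}\Phi=\sum_{j=1}^L\mathsf P_{p_j,p'}(W_j^2)+\mathsf P_{p_L,p'}R_L. \tag{7}$$

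Fix $j$, let $Z$ be the random set that defines $\mathsf P_{p_j,p'}$, and put $V_{j,Z}(G)=2^{j-1}W_j(G\cup Z)$. Then $0\preceq V_{j,Z}\preceq I$, and the $j$th summand of (7) equals $4^{1-j}\,\mathbb E_ZV_{j,Z}^2$.

By (5), $\|2^{j-1}W_j\|^2_{p_j,1+1/L}\le r$. Since $(\theta-1)p'/p_j\le1/L$, identity (6) yields
$$\mathbb E_Z\|V_{j,Z}\|^2_{p',\theta}\le r .$$
Let $\Delta=\|V_{j,Z}(G)-V_{j,Z}^{\le L}(G)\|_{\rm F}$, where $G\sim\mu_{p'}$ and the truncation is taken with respect to $\mu_{p'}$. The last display gives $\mathbb E\Delta^2\le r\theta^{-L}$.

Each entry of $V_{j,Z}$ is bounded by one in absolute value. Applying Lemma 2 to each entry, followed by Minkowski's inequality, gives $\mathbb E\Delta^6\le(2rC_6^L)^6$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Delta^4\le(\mathbb E\Delta^2)^{1/2}(\mathbb E\Delta^6)^{1/2}\le8r^{7/2}16^{-L}.$$
At every point, $\|V_{j,Z}^2-(V_{j,Z}^{\le L})^2\|_{\rm F}\le2\Delta+\Delta^2$. Jensen's inequality now gives
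$$\big\|\mathbb E_ZV_{j,Z}^2-\mathbb E_Z(V_{j,Z}^{\le L})^2\big\|_{p',1}\le2\sqrt r\,16^{-L}+\sqrt8\,r^{7/4}4^{-L}\le5r^24^{-L}.$$

Define $Q=\sum_{j=1}^L4^{1-j}\,\mathbb E_Z(V_{j,Z}^{\le L})^2$. It is a non-negative combination of squares of symmetric matrices, so it is PSD everywhere. Its degree is at most $2L$. By (7), the total error is at most $\frac43\cdot5r^24^{-L}+\sqrt r\,4^{-L}\le8r^24^{-L}$. ∎

## B: Proof of Proposition 1

Let $\mathcal B=\{H:(1-\epsilon)H\notin\mathcal K\}$, and assume that it is non-empty. Since $0\in\mathcal K$, every $H\in\mathcal B$ is non-empty.

**Separation:** Fix $H\in\mathcal B$. Because $\mathcal K$ is down-closed, it is disjoint from the open convex set $\{X\in\mathbb R^E:X_e>1-\epsilon\ \ \forall e\in H\}$. A separating functional is bounded below on this set, so it is non-negative and supported on $H$. After normalization, we obtain $c_H\ge0$, supported on $H$, with $\|c_H\|_1=1$ and
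$$g_H(X):=1-\epsilon-c_H^\top X\in[0,1]\qquad\forall X\in\mathcal K .$$
Note that $g_H(G)=-\epsilon$ for every set $G\supseteq H$.

**Factorization:** By Lemma 1, $g_H(G)=\mathrm{tr}(\Phi(G)\Psi_H)$ for all $G\in\mathcal K\cap\{0,1\}^E$, with factors in $\mathbb S^r_+$. We rescale the factors in a standard way (compare Briët, Dadush, and Pokutta 2015).

Compress all factors to the span of the ranges of the $\Psi_H$. If this span is zero, take all factors to be zero. Otherwise, let $\bar\Psi$ maximize the determinant over the convex hull of the $\Psi_H$, and change basis so that $\bar\Psi=I$. First-order optimality gives $\mathrm{tr}\,\Psi_H\le r$. Moreover, $\mathrm{tr}\,\Phi(G)=\mathrm{tr}(\Phi(G)\bar\Psi)$ is an average of values $g_H(G)$, so it is at most one. We may thus assume that
$$\Phi(G)\preceq I,\qquad\|\Psi_H\|_{\rm F}\le r .$$

Set $\Phi(G)=0$ for $G\notin\mathcal K$. Let $\phi(G)\in\mathbb R^E$ have entries $1-\epsilon-G_e$ if $G\notin\mathcal K$, and let $\phi(G)=0$ otherwise. Then $\mathbb E_{\mu_p}\|\phi\|^2\le|E|\eta$, and for every $G\in\{0,1\}^E$,
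$$g_H(G)=\mathrm{tr}(\Phi(G)\Psi_H)+c_H^\top\phi(G). \tag{8}$$

**The Test Function:** Put $p'=p/(\kappa L)$ and $\mathsf P=\mathsf P_{p,p'}$, and take $Q$ from Lemma 4. All remaining expectations are over $G\sim\mu_{p'}$. Define
$$\ell_H=\sum_{J\subseteq H,\ |J|\le2L}\Big(\frac{1-p'}{p'}\Big)^{|J|/2}\chi_J^{p'} .$$
Checking on the basis shows that $\mathbb E[\ell_Hf]=\mathbb Ef(G\cup H)$ whenever $f$ has degree at most $2L$.

The function $\mathsf Pg_H$ is affine and equals $-\epsilon$ on every superset of $H$. Hence $\mathbb E[\ell_H\mathsf Pg_H]=-\epsilon$. Since $Q$ is PSD everywhere, we also have $\mathbb E[\ell_H\mathrm{tr}(Q\Psi_H)]\ge0$. Applying $\mathsf P$ to (8) and pairing with $\ell_H$ therefore gives
$$\epsilon\le-\mathbb E\big[\ell_H\,\mathrm{tr}\big((\mathsf P\Phi-Q)\Psi_H\big)\big]-\mathbb E\big[\ell_H\,c_H^\top\mathsf P\phi\big]. \tag{9}$$

For any vectors $v_H$ of Euclidean norm at most one, Parseval's identity gives
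$$\mathbb E\Big\|\sum_{H\in\mathcal B}\nu(H)\ell_Hv_H\Big\|^2=\sum_{|J|\le2L}\Big(\frac{1-p'}{p'}\Big)^{|J|}\Big\|\sum_{H\in\mathcal B,\ H\supseteq J}\nu(H)v_H\Big\|^2\le\Lambda^2 .$$
Multiply (9) by $\nu(H)$ and sum over $\mathcal B$. Apply the Cauchy–Schwarz inequality, using the last display with $v_H=\Psi_H/r$ and with $v_H=c_H$. This yields
$$\epsilon\,\nu(\mathcal B)\le\Lambda\big(r\|\mathsf P\Phi-Q\|_{p',1}+\|\mathsf P\phi\|_{p',1}\big)\le\Lambda\big(8r^34^{-L}+\sqrt{|E|\eta}\big).$$
∎

## C: Proof of Theorem 1

Let $E$ be the set of pairs in $V_2$, and set
$$p=\frac1k,\qquad\epsilon=\frac1{2n},\qquad C_0=\max\{8,\sqrt{2\kappa}\},\qquad\sigma=C_0L .$$
Thus $q=k^{-\alpha}/\sigma$. We will use $\alpha\le1/2$ and $k^{1/\alpha}=n$.

**Sparse Noise Is Thin:** For $G\sim\mu_p$ and large $n$, a union bound gives
$$\Pr[G\text{ is not thin}]\le\sum_{u=1}^kn^u\binom{\binom u2}{\tau u}k^{-\tau u}\le\sum_{u\ge1}\Big(n\Big(\frac e{2\tau}\Big)^{\tau}\Big)^u\le n^{-6}. \tag{10}$$
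The last step uses $(e/2\tau)^\tau\le e^{-2\tau}\le n^{-8}$.

**Decoys Survive Thin Noise:** Arrange each clique of $D$ on a cycle. Let $D_1$ contain the edges joining vertices at cyclic distance at most $2\tau$, and let $D_2=D\setminus D_1$. Consider $D'\in\{D,D_1,D_2\}$. In $D'$, the vertices of the special clique have a common degree $d_1$, and those of the other cliques have a common degree $d_2$. In each case $d_1\ge d_2\ge4\tau$.

Let $G$ be thin. Then $B\cup G$ spans at most $2\tau|U|$ edges on any set $U$ of at most $k$ vertices. The value of a $k$-set $U$ in $D'\cup B\cup G$ is therefore at most
$$\sum_{i\in U\cap V_1}\deg_{D'}(i)+4\tau|U\cap V_2|\le(t+b)d_1+(k-t-b)d_2 .$$
Every decoy $S$ attains this bound. By Lemma 3(i), all three graphs $D'\cup B\cup G$ lie in $\mathcal C_S$. Since $(1-\epsilon)D=(1-2\epsilon)D+\epsilon D_1+\epsilon D_2$, convexity gives
$$(1-\epsilon)D+(B\cup G)\in\mathcal C_S. \tag{11}$$

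For $X\in[0,1]^E$, let $X^\circ$ be $X$ with the coordinates in $B$ set to zero. Define
$$\mathcal K_S=\{X\in[0,1]^E:(1-\epsilon)D+B+X^\circ\in\mathcal C_S\}.$$
This set is down-closed by Lemma 3(ii). By Lemma 3(iii), it has a lift of size $r-1$, where $r\le n^2+2N+2\le2(nN)^2$. By (10) and (11), it satisfies $\eta\le n^{-6}$.

**The Planted Graph Is Locally Sparse:** Let $\mathcal E$ be the event that, for every $v\le4L$, no $v$ vertices span more than $v/\alpha$ edges of $H$. Put $j_v=\lfloor v/\alpha\rfloor+1>2v$. Since $v\le4L\le\sigma/2$, we have $vq\le1$, and
$$\Pr[\mathcal E^c]\le\sum_{v=1}^{4L}k^v\Big(\frac{ev^2q}{2j_v}\Big)^{j_v}\le\sum_{v=1}^{4L}k^v(vq)^{v/\alpha}\le\sum_{v=1}^{4L}\Big(\frac v\sigma\Big)^{2v}\le\frac1{\sigma^2}\sum_{v\ge1}v^24^{1-v}\le\frac3{\sigma^2}. \tag{12}$$

Let $\nu$ be the law of $H$ restricted to $\mathcal E$, without renormalization. Consider an edge set $J$ with $j\le2L$ edges and $v$ non-isolated vertices, so that $v\le4L$. Then $\nu\{H\supseteq J\}=0$ if $j>v/\alpha$. Otherwise, it is at most $(k/|V_2|)^vq^j$. Consequently,
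$$\Lambda^2\le\sum_{v=0}^{4L}\frac1{v!}\Big(\frac{k^2}{|V_2|}\Big)^v\sum_{j\le v/\alpha}\frac{(v^2/2)^j}{j!}\Big(\frac{k^{1-2\alpha}\kappa L}{\sigma^2}\Big)^j .$$
In the inner sum, $k^{(1-2\alpha)j}\le k^{(1-2\alpha)v/\alpha}=(n/k^2)^v$. The remaining series is at most $\exp\big(v^2\kappa L/(2\sigma^2)\big)\le e^v$, because $v\le4L$ and $\sigma^2\ge2\kappa L^2$. Using $|V_2|\ge n/2$, we obtain
$$\Lambda^2\le\sum_{v\ge0}\frac{(2e)^v}{v!}=e^{2e}.$$

**Decoys Survive the Planted Graph:** Our choice of $L$ gives $8r^34^{-L}\le64n^{-2}$, while $\sqrt{|E|\eta}\le n^{-2}$. For each decoy $S$, Proposition 1 yields
$$\Pr\big[\mathcal E\text{ and }(1-\epsilon)H\notin\mathcal K_S\big]\le\frac{130\,e^e}{n}.$$
By Markov's inequality and (12), with probability $1-O(1/\ln^2n)$ at least half of the decoys satisfy $(1-\epsilon)H\in\mathcal K_S$.

For such a decoy, $(1-\epsilon)D+B+(1-\epsilon)(H\setminus B)\in\mathcal C_S$. Lowering the weights on $B$ with Lemma 3(ii) gives $(1-\epsilon)A\in\mathcal C_S$. Now apply Lemma 3(iv) with $\lambda_0=(1-\epsilon)^{-1}<1+1/n$. This proves (b) and (c).

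**Number and Quality of the Decoys:** For large $n$, the graph $D$ has at least $n/(3t)$ non-special cliques. The number of decoys is therefore at least
$$\Big(\frac n{3k}\Big)^{a-1}\ge\Big(\frac{\sqrt n}3\Big)^{k/t-2}=e^{\Omega(k)},$$
where we used $t=O(\ln n)$ and $k\ge\ln^2n$.

If the factor in (a) is at most one, then (a) is trivial. Otherwise, for a sufficiently large $C$, the expected number of edges of $H$ is $q\binom k2\ge k$. By the Chernoff bound, with probability at least $1-e^{-k/8}$,
$$\mathrm{OPT}(A)\ge2|H|\ge q\binom k2 .$$
Every decoy has value at most $2tk$. The ratio is thus at least
$$\frac{q(k-1)}{4t}=\Omega\Big(\frac{k^{1-\alpha}}{\ln n\,\ln(nN)}\Big).$$
Since $k^{1-\alpha}=n^{\alpha(1-\alpha)}$, this proves (a). ∎

## D: Proof of Proposition 2

Consider the following feasible set, of the type used by Feige and Seltser (1997):
$$\mathcal S=\Big\{Y\succeq0:\ 0\le Y_{ij}\le Y_{ii}\le1,\ \ \sum_jY_{ij}=kY_{ii},\ \ \mathrm{tr}\,Y=k\Big\}.$$
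It contains $\mathbf 1_S\mathbf 1_S^\top$ for every $k$-set $S$. The next proof adapts the degree pruning and walk counting of Feige, Kortsarz, and Peleg (2001).

**Lemma 5.** *Let $\Gamma=12\sqrt{k+n/k}$. Then $\langle A,Y\rangle\le\Gamma\,\mathrm{OPT}(A)$ for every graph $A$ and every $Y\in\mathcal S$.*

*Proof of Lemma 5:* Write $\omega=\mathrm{OPT}(A)$. If $A$ has fewer than $\lfloor k/2\rfloor$ edges, they all fit in one $k$-set, and $\langle A,Y\rangle\le\omega$. Otherwise $\omega\ge k-1\ge k/2$, which we now assume.

Averaging over $k$-subsets shows that every $2k$-set has value at most $\frac{2k(2k-1)}{k(k-1)}\,\omega\le6\omega$. The polytope $\mathcal P=\{u\in[0,1]^n:\mathbf 1^\top u\le k\}$ is the convex hull of the indicators of sets of size at most $k$. Hence
$$u^\top Av\le6\omega\qquad\forall u,v\in\mathcal P. \tag{13}$$

Let $U$ consist of $k$ vertices of largest degree, and let $d$ be the largest degree outside $U$. Applying (13) to $\mathbf 1_U$ and $(k/n)\mathbf 1$ gives $d\le6\omega n/k^2$. Let $A'$ be $A$ with all edges meeting $U$ removed. Since $Y_{ij}\le Y_{jj}$ and $\mathrm{diag}(Y)\in\mathcal P$,
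$$\langle A-A',Y\rangle\le2\,\mathbf 1_U^\top A\,\mathrm{diag}(Y)\le12\omega .$$

Each column of $A'$ lies in $\beta\mathcal P$, where $\beta=\max\{1,6\omega n/k^3\}$. The $i$th column of $Y$ lies in $Y_{ii}\mathcal P$. By (13),
$$\mathrm{tr}(A'^2Y)=\sum_i(A'_{\cdot i})^\top A'\,Y_{\cdot i}\le6\omega\beta k .$$
Since $Y\succeq0$, the Cauchy–Schwarz inequality gives
$$\langle A',Y\rangle\le\sqrt{\mathrm{tr}(Y)\,\mathrm{tr}(A'^2Y)}\le k\sqrt{6\omega\beta}\le\omega\max\big\{\sqrt{12k},\ 6\sqrt{n/k}\big\}.$$
Adding the two bounds and using $k+n/k\ge4$ proves the lemma. ∎

We now combine $\mathcal S$ with the hypercube relaxation. With $\psi$ as in (2), define
$$\mathcal X=\{(x,s,Y):x\in[0,1]^n,\ s\in[0,1],\ Y\in s\mathcal S\},\qquad y_S=(\mathbf 1_S,0,0),$$
$$M(x,s,Y)=(1-s)xx^\top+\frac Y\Gamma,\qquad h(x,s,Y)=2n^{3/2}(1-s)\psi(x)+\frac s{2\Gamma}.$$
Homogenizing the constraints of $\mathcal S$ gives a lift of size $O(n^2)$. Conditions (R1) and (R2) follow, because $\psi$ is affine on the cube near each $\mathbf 1_S$. Near $y_S$, we have $\psi(x)=\|x-\mathbf 1_S\|_1$ and $\|Y\|_{\rm F}\le sk$. Hence $h$ grows at least linearly in the distance to $y_S$, and (4) holds.

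By exactness of the hypercube relaxation and Lemma 5,
$$F_{A,1}(x,s,Y)\ge-(1-s)\,\mathrm{OPT}(A)-s\,\mathrm{OPT}(A)=-\mathrm{OPT}(A).$$
Equality holds at $y_S$ when $S$ is optimal. This proves (R3).

Finally, let $y=(x,s,Y)$ be a local minimizer, and let $S^*$ be an optimal set. For fixed $x$, the objective is affine in $(s,Y)$ over a convex set. Thus $(s,Y)$ is globally optimal for this $x$. Comparing it with $(1,\mathbf 1_{S^*}\mathbf 1_{S^*}^\top)$ gives
$$F_{A,\lambda}(y)\le-\frac{\mathrm{OPT}(A)}\Gamma+\frac\lambda{2\Gamma}\le-\frac{\mathrm{OPT}(A)}{2\Gamma},$$
where we used $\lambda\le2\le\mathrm{OPT}(A)$. ∎
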